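# Class imbalance and the limits of Bayes optimality for elliptical data with spiked covariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider two elliptical classes in $\mathbb R^p$ with sub-Gaussian tails, a common covariance matrix with $d$ spikes, and a sparse whitened mean difference. Chen and Tang showed that PCA followed by screening and linear discriminant analysis is Bayes optimal for Gaussian classes when $d$ is fixed and $\ln p=o(n)$, and they stated the same conclusion for elliptical classes. We show that if the class probabilities are unequal, then no classifier has this property. The minimax excess risk is of order
$$\min\bigl\{1,\ \sqrt{p/n}+(pd/n)^{3/4}\bigr\},$$
with or without sparsity. Under any fixed imbalance, Bayes optimality therefore requires $n\gg pd$, and $n\gg p^2$ if the covariance matrix is unrestricted. For fixed $d$ and $\ln p\ll n\ll p$, we determine the best attainable error for every density generator. This gives the limit of the minimax excess risk in closed form, together with a necessary and sufficient condition on the generator for Bayes optimality to survive.

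## 1 Introduction

Linear discriminant analysis (LDA) is often applied to data that are not Gaussian, and the usual justification comes from elliptical distributions. Suppose that class $i\in\{1,2\}$ has probability $\pi_i$ and density
$$f_i(x)=|\Sigma|^{-1/2}h\bigl(Q_i(x)\bigr),\qquad Q_i(x)=(x-\mu_i)^\top\Sigma^{-1}(x-\mu_i),$$
where the *generator* $h$ is non-increasing. The Bayes rule assigns a point $\mathbf Z$ to class 2 when
$$\pi_2\,h\bigl(Q_2(\mathbf Z)\bigr)>\pi_1\,h\bigl(Q_1(\mathbf Z)\bigr).\tag{1.1}$$
If $\pi_1=\pi_2$, it suffices to compare $Q_1$ with $Q_2$, which is Fisher's rule. Shao et al. (2011) and Cai and Liu (2011) used this to carry the consistency of sparse LDA over to elliptical data.

Chen and Tang (2026) studied a different structure. Their covariance matrix has a fixed number of incoherent spikes of size $\Theta(p)$, and the sparse vector is the whitened direction $\zeta=\Sigma^{-1/2}(\mu_2-\mu_1)$. Their classifier $\mathrm{lda}\circ\mathrm{pca}$ is asymptotically Bayes optimal for Gaussian classes with any $\pi_1\in(0,1)$, provided that $\ln p=o(n)$. Their supplement states the same for elliptical classes with sub-Gaussian tails, by appeal to the optimality of Fisher's rule.

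It is known that Fisher's rule can differ from (1.1) when $\pi_1\ne\pi_2$; see Ghosh and Chaudhuri (2005). One might expect an inexpensive repair, since $h$ is a monotone function of a single variable. The obstacle is that (1.1) now depends on the values of $Q_1$ and $Q_2$, and not only on their difference. These values are of order $p$, while $h$ can change by a constant factor over an interval of length one. Evaluating $Q_i$ to that precision involves every entry of every spiked eigenvector, however sparse $\zeta$ is.

Our contribution is to measure this obstacle. Section 2 describes two classifiers. Section 3 gives the minimax excess risk up to constants, for all numbers of spikes, and then gives its exact limit in the regime $\ln p\ll n\ll p$. The lower bounds hold under the assumptions of Chen and Tang. They show that the elliptical extension is false for unequal class probabilities and that no other classifier restores it. The LDA results of that paper for Gaussian classes, and for balanced elliptical classes, are not affected. Section 4 gives numerical values, and Section 6 contains the proofs.

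## 2 Methodology

### 2.1 Notation and settings

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_{2\to\infty}$ for the largest row norm. The total variation distance between the laws of two random elements is $\mathrm{TV}(\cdot,\cdot)$. The standard normal density and distribution function are $\phi$ and $\Phi$.

The training data $(X_j,Y_j)$, $j\le n$, and the test point $(\mathbf Z,Y)$ are independent draws from the model
$$\mathbb P(Y=i)=\pi_i,\qquad X=\mu_Y+\Sigma^{1/2}\epsilon,$$
where $\epsilon$ is independent of $Y$ and has density $h(\|\cdot\|^2)$. We put
$$R=\|\epsilon\|,\qquad \omega=\epsilon/R,\qquad \tau=R^2/p .$$
The direction $\omega$ is uniform on the sphere and independent of $R$. Throughout, $\pi_1>\pi_2>0$ are fixed and $b=\ln(\pi_1/\pi_2)$. A matrix is *$d$-spiked* if it equals $U\Lambda U^\top+\sigma^2I$, where $U$ is $p\times d$ with orthonormal columns, $\Lambda=\mathrm{diag}(\lambda_k)\succeq0$ and $\sigma>0$.

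A rule $\Upsilon$ has misclassification rate $L(\Upsilon)$. With $\Upsilon^*$ the Bayes rule, its excess risk is
$$\mathcal E(\Upsilon)=L(\Upsilon)-L(\Upsilon^*)=\int_{\{\Upsilon\ne\Upsilon^*\}}|\pi_2f_2-\pi_1f_1| .\tag{2.1}$$
For a family $\mathcal P$ of models, let $\mathfrak M(\mathcal P)=\inf_{\hat\Upsilon}\sup_{\mathcal P}\mathbb E\,\mathcal E(\hat\Upsilon)$. The Bayes error for Gaussian classes with $\|\zeta\|=x$ is
$$L_F(x)=\pi_1\Phi(-x/2-b/x)+\pi_2\Phi(-x/2+b/x).$$

### 2.2 Learning the decision boundary

Rule (1.1) is a monotone function of two Mahalanobis distances. Our first classifier selects this function and the covariance matrix together. The matrix is confined to a neighbourhood of the sample covariance, and the loss of each training point is averaged over the ellipsoid through that point.

Let $\mathcal B$ be the family of finite unions of sets $[s,\infty)\times[0,t]$ with rational $s,t\ge0$. Put $\eta=\sqrt{pd/n}$ and $\rho=C_1\sqrt{p/n}$, where $C_1$ is a large constant. We take $n$ even for convenience.

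**Algorithm 1.**

1. From the first half of the data, compute the class means $\bar X_1,\bar X_2$ and the pooled covariance matrix $\hat\Sigma$.
2. Let $\mathcal C$ be the set of $d$-spiked matrices $S$ with $|S|=|\hat\Sigma|$ and $e^{-2\rho}\hat\Sigma\preceq S\preceq e^{2\rho}\hat\Sigma$. Let $\mathcal N$ be a maximal $\eta^{3/2}$-separated subset of $\mathcal C$ for the distance $\|\hat\Sigma^{1/2}(S^{-1}-S'^{-1})\hat\Sigma^{1/2}\|_F$. If $\mathcal C$ is empty, always predict class 1.
3. Put $r_i^S(x)=\|S^{-1/2}(x-\bar X_i)\|$. For $B\in\mathcal B$, let $\Upsilon_{S,B}(x)=2$ if and only if $(r_1^S(x),r_2^S(x))\in B$.
4. Return a rule $\Upsilon_{S,B}$ that minimizes, to within $1/n$ over $\mathcal N\times\mathcal B$, the criterion
$$\hat L(S,B)=\frac2n\sum_{j>n/2}\mathbb P_\omega\Bigl\{\Upsilon_{S,B}\bigl(\bar X_{Y_j}+r^S_{Y_j}(X_j)\,S^{1/2}\omega\bigr)\ne Y_j\Bigr\}.$$
Here $\mathbb P_\omega$ refers to an independent uniform direction.

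### 2.3 PCA with a radial intercept

When $n\ll p$, we use a variant of $\mathrm{lda}\circ\mathrm{pca}$ whose intercept depends on the length of the test point.

**Algorithm 2.**

1. From the first half of the data, compute the $d$ leading eigenvectors $\hat U$ of $\hat\Sigma$, and put $\Pi=I-\hat U\hat U^\top$. Obtain $\hat v$ from $\bar X_2-\bar X_1$ by hard thresholding at $(n^{-1}\ln p)^{1/4}$.
2. From the second half, compute the midpoint $\bar X$ of the two class means and the logarithm $\hat b$ of the ratio of the class counts.
3. Assign $\mathbf Z$ to class 2 if and only if $\hat v^\top\Pi(\mathbf Z-\bar X)>\hat b\,\|\Pi\mathbf Z\|^2/p$.

### 2.4 Related works

**Classifiers based on Mahalanobis distances.** Choosing a curve in the plane of two depths by empirical risk minimization is the idea of the DD-classifier of Li, Cuesta-Albertos and Liu (2012). Algorithm 1 adds a local search over the covariance matrix and a Rao–Blackwell type average of the loss. Ghosh et al. (2024) fit an additive logistic model to Mahalanobis distances. Zabolotnii (2026) proves Bayes optimality for a sieve estimate of the radial link and leaves the high-dimensional case open. For normal scale mixtures with a smooth mixing density, El Karoui and Kösters (2011) observed that a rule resembling LDA is natural in high dimensions. Algorithm 2 is a rule of that kind. Feng (2026) surveys spatial-sign methods for sparse discriminant analysis with elliptical data.

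**Minimax bounds.** Cai and Zhang (2019) obtained the rate $s\ln p/n$ for Gaussian LDA with an $s$-sparse discriminant direction, and Bing and Wegkamp (2023) treated latent factor models. The closest impossibility results are those of Cai and Zhang (2021). They proved lower bounds of order $\min\{1,p/n\}$ for Gaussian classes that differ in $p$ unknown means or variances. In our lower bounds the two classes differ only by a known shift of one coordinate. We know of no earlier minimax rate for (1.1) in growing dimension.

## 3 Theoretical properties

Let $M$ be a constant that is sufficiently large in terms of $\pi_1$. The positive constants $c$, $C$ and $p_0$ depend only on $\pi_1$ and $M$.

**Assumption 1.** The generator $h$ is non-increasing, $\mathrm{Cov}(\epsilon)=I$, the sub-Gaussian norm of $\epsilon$ is at most $M$, and $\mathbb E\,\tau^{-1/2}\le M$.

**Assumption 2.** The matrix $\Sigma$ is $d$-spiked, and $1/M\le\|\zeta\|\le M$.

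**Assumption 3.** The numbers $\sigma^2$ and $\lambda_k/p$ lie in $[1/M,M]$, and $\|U\|_{2\to\infty}\le M\sqrt{d/p}$. The vector $\zeta$ has at most $M$ nonzero entries, each of modulus at least $1/M$. Also $\|\Sigma^{-1/2}\mu_i\|\le M$ for $i=1,2$.

Let $\mathcal P$ be the family of models satisfying Assumptions 1 and 2, and let $\mathcal P_0$ be the subfamily that also satisfies Assumption 3. For fixed $d$, the family $\mathcal P_0$ is the elliptical model of Chen and Tang with one added condition, $\mathbb E\,\tau^{-1/2}\le M$. This condition bounds the marginal densities of $\epsilon$, and adding it only strengthens the lower bounds.

**Theorem 1.** *Let $p\ge p_0$, $1\le d\le p/4$ and $n\le e^p$, and put*
$$\psi=\min\Bigl\{1,\ \sqrt{\frac pn}+\Bigl(\frac{pd}n\Bigr)^{3/4}\Bigr\}.$$
*Then*
$$c\,\psi\le\mathfrak M(\mathcal P_0)\le\mathfrak M(\mathcal P)\le C\,\psi,$$
*and Algorithm 1 attains the upper bound. The bounds on $\mathfrak M(\mathcal P)$ hold for all $1\le d\le p$.*

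**Remark 1.** Uniform Bayes optimality thus needs $n/(pd)\to\infty$, and this is enough. Sparsity, incoherence and large spikes do not change the rate. The case $d=p$ is classical LDA with an unrestricted covariance matrix. There the plug-in Fisher rule is consistent for balanced classes once $n\gg p$, whereas unbalanced classes require $n\gg p^2$.

**Remark 2.** Both lower bounds use $\mu_1=0$ and $\mu_2=e_1$. The term $\sqrt{p/n}$ is the cost of the generator, and it is present when $\Sigma$ is known up to a scalar. The term $(pd/n)^{3/4}$ is the cost of the eigenvectors. It is present for a known generator whose density is within a constant factor of a Gaussian density. The two terms balance at $n\asymp pd^3$.

We next turn to $n\ll p$, the regime for which $\mathrm{lda}\circ\mathrm{pca}$ was designed. Let $\mathcal P_0(h,\delta)$ consist of the models in $\mathcal P_0$ with generator $h$ and $\|\zeta\|=\delta$.

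**Theorem 2.** *Let $d$ be fixed, $\ln p=o(n)$ and $n=o(p)$. Uniformly over $h$ satisfying Assumption 1 and $\delta\in[1/M,M]$,*
$$\inf_{\hat\Upsilon}\ \sup_{\mathcal P_0(h,\delta)}\mathbb E\,L(\hat\Upsilon)=\mathbb E\,L_F\bigl(\delta/\sqrt\tau\bigr)+o(1).$$
*Algorithm 2 attains this value without knowing $h$ or $\delta$.*

In this regime every generator, even a known one, is exactly as difficult as a normal scale mixture. Comparing with the Bayes error gives two consequences.

**Corollary 1.** *Under the conditions of Theorem 2,*
$$\mathfrak M(\mathcal P_0)\longrightarrow\pi_1\Phi\bigl(-\tfrac32\sqrt b\bigr)+\pi_2\Bigl\{1-3\,\Phi\bigl(-\tfrac12\sqrt b\bigr)\Bigr\}>0 .$$
*The uniform distribution on an ellipsoid, with $\|\zeta\|=\sqrt b$, is asymptotically least favourable.*

**Corollary 2.** *Under the conditions of Theorem 2, consider any sequence $(h_p,\delta_p)$ as in that theorem. Then $\mathfrak M(\mathcal P_0(h_p,\delta_p))\to0$ if and only if*
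$$\mathrm{TV}\bigl(R,\ (\pi_1/\pi_2)^{1/p}R\bigr)\longrightarrow0.\tag{3.1}$$

**Remark 3.** Condition (3.1) says how far the Gaussian conclusion extends. The distance is $O(p^{-1/2})$ for Gaussian noise, and hence for all normal scale mixtures. For the uniform distribution on an ellipsoid, which is log-concave and sub-Gaussian, it equals $1-\pi_2/\pi_1$ in every dimension.

## 4 Numerical illustration

The table evaluates the limits in the least favourable case of Corollary 1, in percent. The entries come from the formulas and not from simulation.

| $\pi_1$ | 0.6 | 0.7 | 0.8 | 0.9 |
|---|---|---|---|---|
| Bayes error | 30.0 | 19.4 | 11.1 | 4.6 |
| Minimax error for $\ln p\ll n\ll p$ | 35.2 | 26.2 | 17.5 | 8.9 |
| Difference | 5.2 | 6.8 | 6.4 | 4.3 |

## 5 Discussion

For balanced classes, sparsity of the whitened direction reduces elliptical classification to a low-dimensional problem. For unbalanced classes, the Bayes rule can depend on the fine radial structure of the noise, and using that structure requires learning the whole covariance matrix.

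Two questions remain. First, Algorithm 1 searches an exponentially large net, and we do not know whether the exponent $3/4$ can be attained in polynomial time. Second, our constants depend on $\pi_1$, so Theorem 1 does not describe the transition as $\pi_1\to1/2$ with $n$.

## References

- Bing, X. and Wegkamp, M. (2023). Optimal discriminant analysis in high-dimensional latent factor models. *Ann. Statist.* 51.
- Bousquet, O. (2002). A Bennett concentration inequality and its application to suprema of empirical processes. *C. R. Math.* 334.
- Cai, T. and Liu, W. (2011). A direct estimation approach to sparse linear discriminant analysis. *J. Amer. Statist. Assoc.* 106.
- Cai, T. and Zhang, L. (2019). High dimensional linear discriminant analysis: optimality, adaptive algorithm and missing data. *J. R. Stat. Soc. B* 81.
- Cai, T. and Zhang, L. (2021). A convex optimization approach to high-dimensional sparse quadratic discriminant analysis. *Ann. Statist.* 49.
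- Candès, E. and Plan, Y. (2011). Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements. *IEEE Trans. Inform. Theory* 57.
- Chen, Y.-J. and Tang, M. (2026). Classification of high-dimensional data with spiked covariance matrix structure. *Trans. Mach. Learn. Res.*; arXiv:2110.01950.
- Diaconis, P. and Freedman, D. (1987). A dozen de Finetti-style results in search of a theory. *Ann. Inst. H. Poincaré Probab. Statist.* 23.
- El Karoui, N. and Kösters, H. (2011). Geometric sensitivity of random matrix results: consequences for shrinkage estimators of covariance and related statistical methods. arXiv:1105.1404.
- Feng, L. (2026). High-dimensional data analysis for elliptically symmetric distributions. arXiv:2604.13944.
- Ghosh, A., Ghosh, A. K., SahaRay, R. and Sarkar, S. (2024). Classification using global and local Mahalanobis distances. arXiv:2402.08283.
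- Ghosh, A. K. and Chaudhuri, P. (2005). On maximum depth and related classifiers. *Scand. J. Statist.* 32.
- Li, J., Cuesta-Albertos, J. and Liu, R. (2012). DD-classifier: nonparametric classification procedure based on DD-plot. *J. Amer. Statist. Assoc.* 107.
- Shao, J., Wang, Y., Deng, X. and Wang, S. (2011). Sparse linear discriminant analysis by thresholding for high dimensional data. *Ann. Statist.* 39.
- Tsybakov, A. (2009). *Introduction to Nonparametric Estimation.* Springer.
- van der Vaart, A. and Wellner, J. (1996). *Weak Convergence and Empirical Processes.* Springer.
- Vershynin, R. (2018). *High-Dimensional Probability.* Cambridge University Press.
- Zabolotnii, S. (2026). Closed-form fractional radial links for elliptical Mahalanobis discriminant analysis. arXiv:2607.06089.

## 6 Proofs of stated results

### 6.1 Preliminary results

Besides the methods of Assouad and Fano (Tsybakov, 2009), we use the following published results. Here $N_{[\,]}(u)$ is the $L_2$ bracketing number and $\mathbb P_n$ is the empirical measure.

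**(F1)** Under any probability measure, monotone functions $\mathbb R\to[0,1]$ satisfy $\ln N_{[\,]}(u)\le C/u$ (van der Vaart and Wellner, 1996, Theorem 2.7.5).

**(F2)** Let $W=\sup_f|(\mathbb P_n-\mathbb P)f|$ over a countable class with $|f|\le1$ and $\mathbb Ef^2\le v$. Put $J=\int_0^{\sqrt v}\sqrt{1+\ln N_{[\,]}(u)}\,du$. Then
$$\mathbb EW\le C\Bigl(\frac J{\sqrt n}+\frac{J^2}{vn}\Bigr),\qquad \mathbb P\Bigl(W>2\,\mathbb EW+C\sqrt{\frac{vx}n}+\frac{Cx}n\Bigr)\le e^{-x}$$
(van der Vaart and Wellner, 1996, Lemma 3.4.2; Bousquet, 2002).

**(F3)** For $0<u<1$, the $p\times p$ matrices of rank at most $r$ and Frobenius norm one have a $u$-net of size at most $(9/u)^{(2p+1)r}$ (Candès and Plan, 2011, Lemma 3.1).

**(F4)** For $k\le p-4$, any $k$ coordinates of $\sqrt p\,\omega$ are within total variation distance $2(k+3)/(p-k-3)$ of independent standard normals (Diaconis and Freedman, 1987).

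The density $f_\omega(u)\propto(1-u^2)^{(p-3)/2}$ of $\omega_1$ satisfies
$$f_\omega(u)\le\sqrt p,\qquad |u|f_\omega(u)\le C.\tag{6.1}$$
Let $\mathbb H$ be the set of symmetric matrices $H$ with $\|H\|_F\le1/2$ and $\det(I+H)=1$.

**Lemma 1.** *Let $\epsilon$ satisfy Assumption 1.*

*(a) $\mathrm{TV}(R,e^uR)\le p|u|$, and $\mathrm{TV}(\epsilon,\epsilon+m)=\mathbb P(|\epsilon_1|\le\|m\|/2)\le M\|m\|$.*

*(b) If $H,H'\in\mathbb H$, then $p\,\mathbb E|\omega^\top(H-H')\omega|\le2\|H-H'\|_F$.*

*(c) If $|\det A|=1$, then $\mathrm{TV}(\epsilon,A\epsilon)\le2\|A^\top A-I\|_F$.*

*(d) Fix $K\ge1$ and $u>0$. Suppose that $r/\sqrt p$ and $\|\zeta\|$ lie in $[1/K,K]$ and that $p$ is large. Then $p\ln(r/\|r\omega-\zeta\|)$ falls in any given subinterval of $[0,K]$ of length $u$ with probability at least $c(K,u)>0$.*

*Proof.* Since $h$ is non-increasing, the law of $\epsilon$ is a mixture of uniform laws on centred balls. It therefore suffices to prove (c) and the first claim of (a) for the unit ball.

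(a) For the ball, the first distance equals $1-e^{-p|u|}$. The densities of $\epsilon$ and $\epsilon+m$ are ordered on each side of the hyperplane bisecting $0$ and $m$, which gives the identity. By (6.1), the density of $\epsilon_1$ is at most $\mathbb E\tau^{-1/2}\le M$.

(b) Put $D=H-H'$ and $H_t=H'+tD$. Equality of the determinants gives $\int_0^1\mathrm{tr}\{(I+H_t)^{-1}D\}\,dt=0$. Since $\|(I+H_t)^{-1}-I\|_F\le1$, we get $|\mathrm{tr}D|\le\|D\|_F$. Now use $\mathbb E(p\,\omega^\top D\omega)^2\le(\mathrm{tr}D)^2+2\|D\|_F^2$.

(c) Put $H=A^\top A-I$. The claim is trivial unless $H\in\mathbb H$. For the unit ball, the distance equals
$$\mathbb P(\|A\epsilon\|>1)=\mathbb E\bigl(1-\|A\omega\|^{-p}\bigr)_+\le\tfrac p2\,\mathbb E|\omega^\top H\omega|,$$
and (b) applies.

(d) Take $\zeta=\delta e_1$. The variable equals $x$ exactly when
$$\sqrt p\,\omega_1=\frac{\delta\sqrt p}{2r}+\frac{r\sqrt p}{2\delta}\bigl(1-e^{-2x/p}\bigr).$$
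For $x\in[0,K]$, the right side is bounded and its derivative is bounded away from zero. Apply (F4). ∎

Put $\varphi(r)=\sqrt p\,r+\ln r$. For a constant $C_2$, let $\mathcal L$ be the class of functions $\ell:(0,\infty)\to[0,1]$ such that $\ell+C_2\varphi$ is non-decreasing. Write $r_H=\{\epsilon^\top(I+H)\epsilon\}^{1/2}$.

**Lemma 2.** *Let $H,H'\in\mathbb H$.*

*(a) $\mathbb E|\ell(r_H)-\ell(r_{H'})|\le C\|H-H'\|_F$ for every $\ell\in\mathcal L$.*

*(b) The class $\{\ell(r_H):\ell\in\mathcal L\}$ satisfies $\ln N_{[\,]}(u)\le Cp/u$.*

*Proof.* (a) Condition on $\omega$. The two radii are $Re^{a}\le Re^{a'}$ in some order, with $a'-a\le|\omega^\top(H-H')\omega|$. For $r\le r'$,
$$|\ell(r')-\ell(r)|\le\ell(r')-\ell(r)+2C_2\{\varphi(r')-\varphi(r)\}.$$
By Lemma 1(a), the first difference on the right has conditional mean at most $p(a'-a)$. The second has conditional mean at most $Cp(a'-a)$, because $\mathbb ER\le\sqrt p$. Average over $\omega$ using Lemma 1(b).

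(b) For $k\in\mathbb Z$, consider the cell $\{k\le\varphi<k+1\}$. On it, $\ell+C_2(\varphi-k)$ is monotone and bounded. Apply (F1) to the conditional law of $r_H$ on this cell, with bracket size $u_k=u(1+k^2/p^2)$. When $u_k\ge1$, use the single bracket $[0,1]$.

Joining the brackets across cells gives logarithmic cardinality at most $\sum_kC/u_k\le Cp/u$. Each joined bracket has squared size at most $Cu^2\{1+\mathbb E\varphi(r_H)^4/p^4\}$. This is at most $Cu^2$, since $\mathbb ER^4\le Cp^2$ and $|\ln R|^4\le C(R+R^{-1})$. ∎

### 6.2 Proof of Theorem 1: upper bound

Let $1\le d\le p$. We may assume that $\eta$ is smaller than a suitable constant, since otherwise $\psi\ge c$. By sub-Gaussian concentration of sample means and covariances (Vershynin, 2018, Chapter 4), with probability at least $1-Ce^{-p}$ the first half of the data satisfies
$$\|\Sigma^{-1/2}(\bar X_i-\mu_i)\|\le\rho,\qquad e^{-\rho}\Sigma\preceq\hat\Sigma\preceq e^{\rho}\Sigma .$$
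The complement contributes at most $C/n$ to the risk. We condition on a first half in this event.

**Step 1: the means.** Replacing $\mu_i$ by $\bar X_i$ changes the law of one observation by at most $M\rho$ in total variation, by Lemma 1(a). Every misclassification rate therefore changes by at most $M\rho$. Couple the second halves of the two samples optimally. Uniformly in $(S,B)$, the criterion $\hat L$ changes by at most the fraction of unequal pairs, whose mean is at most $M\rho$. At a cost of $C\rho$, we may thus assume that $\mu_i=\bar X_i$.

**Step 2: the candidate matrices.** Put $c_*=(|\hat\Sigma|/|\Sigma|)^{1/p}\in[e^{-\rho},e^\rho]$. Then $S_*=c_*\Sigma$ belongs to $\mathcal C$. For $S\in\mathcal C$, put $H_S=S_*^{1/2}S^{-1}S_*^{1/2}-I$. We have $\det(I+H_S)=1$ and $\|H_S\|\le C\rho$. The distance defining $\mathcal N$ is equivalent, up to constants, to $\|H_S-H_{S'}\|_F$.

We claim that
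$$H_S=\beta I+H^\circ,\qquad \mathrm{rank}(H^\circ)\le4d,\qquad \|\beta I\|_F+\|H^\circ\|_F\le C\eta.\tag{6.2}$$
For $d>p/4$, take $\beta=0$. For $d\le p/4$, the matrix $S^{-1}$ differs from a multiple of $S_*^{-1}$ by a matrix of rank at most $2d$. Hence $H_S$ has an eigenvalue $\beta$ of multiplicity at least $p-2d$. The determinant condition forces $|\beta|\le Cd\rho/p$, and (6.2) follows.

In particular $H_S\in\mathbb H$. By (F3), applied together with nets for $\beta$ and $\|H^\circ\|_F$, the set of all $H_S$ has $v$-nets of logarithmic size at most $Cpd\ln(C\eta/v)$.

**Step 3: approximation.** Some $S\in\mathcal N$ has $\|H_S\|_F\le C\eta^{3/2}$. By Lemma 1(c), the model with covariance $S/c_*$ is within $C\eta^{3/2}$ of the true model in total variation. Its Bayes rule is $\Upsilon_{S,B}$ with
$$B=\{(r_1,r_2):\pi_2h(c_*r_2^2)>\pi_1h(c_*r_1^2)\}.$$
This set is increasing in $r_1$ and decreasing in $r_2$. Up to a Lebesgue null set it is an increasing union of members of $\mathcal B$, and $(r_1^S(\mathbf Z),r_2^S(\mathbf Z))$ has a density. Therefore
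$$\inf_{\mathcal N\times\mathcal B}\mathcal E(\Upsilon_{S,B})\le C\eta^{3/2}.\tag{6.3}$$

**Step 4: bias of the criterion.** This step shows that averaging over a wrong ellipsoid costs only the spectral error $\rho$, rather than the Frobenius error $\eta$.

Fix $(S,B)$ and a class. Put $A=S^{-1/2}\Sigma^{1/2}$ and $y=A\epsilon$, and let $w$ be the direction of $S^{-1/2}(\mu_2-\mu_1)$. The indicator of an error is a function $m(\|y\|,w^\top y)$. The corresponding summand of $\hat L$ is the average of $m(\|y\|,w'^\top y)$ over a uniform unit vector $w'$.

Let $O$ be the reflection exchanging $w$ and $w'$, so that $m(\|y\|,w'^\top y)=m(\|Oy\|,w^\top Oy)$. With $\Gamma=(AA^\top)^{-1}$, Lemma 1(c) gives
$$\mathrm{TV}(y,Oy)=\mathrm{TV}(\epsilon,A^{-1}OA\epsilon)\le2\|A^\top(O\Gamma O-\Gamma)A\|_F .$$
The matrix $O\Gamma O-\Gamma$ has rank at most two and spectral norm at most $2\|\Gamma-I\|\le C\rho$. Hence
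$$\sup_{S,B}\bigl|\mathbb E\hat L(S,B)-L(\Upsilon_{S,B})\bigr|\le C\rho.\tag{6.4}$$

**Step 5: fluctuations of the criterion.** Put $\delta=\|S^{-1/2}(\mu_2-\mu_1)\|\ge c$. For either class, the summand of $\hat L$ at radius $r$ equals $G(r,T(r))$. Here $T$ is a non-decreasing function determined by $B$, possibly infinite, and
$$G(r,t)=\mathbb P(\|r\omega-\delta e_1\|<t)=\mathbb P(\omega_1>u),\qquad u=\frac{r^2+\delta^2-t^2}{2r\delta}.$$
Since $\partial_ru=1/\delta-u/r$, (6.1) gives $|\partial_rG|\le C\varphi'(r)$. Also $G$ increases in $t$. The radius of a training point is $c_*^{-1/2}r_{H_S}$. For a suitable $C_2$, its summand is therefore $\ell(r_{H_S})$ with $\ell$ in a countable subset of $\mathcal L$. The suprema below are over that subset.

Let $\mathcal K=\{H_S:S\in\mathcal N\}$ and $v_k=C\eta2^{-k}$. Take $\mathcal K_0=\{0\}$. For $k\ge1$, take $v_k$-nets $\mathcal K_k\subset\mathcal K$ with $\ln|\mathcal K_k|\le Ckpd$. Since $\mathcal K$ is $c\eta^{3/2}$-separated, $\mathcal K_{k_*}=\mathcal K$ for some $k_*$ with $v_{k_*}\asymp\eta^{3/2}$.

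Link each $H\in\mathcal K_k$ to a nearest $H'\in\mathcal K_{k-1}$, and for a fixed class $i$ put
$$W_H=\sup_\ell\bigl|(\mathbb P_{n/2}-\mathbb P)\,\mathbf 1\{Y=i\}\{\ell(r_H)-\ell(r_{H'})\}\bigr| .$$
By Lemma 2, (F2) applies with $v=Cv_k$ and $J\le C\sqrt p\,v_k^{1/4}$. A union bound over $\mathcal K_k$ gives
$$\mathbb E\max_{H\in\mathcal K_k}W_H\le C\Bigl(v_k^{1/4}\sqrt{\frac pn}+\frac p{n\sqrt{v_k}}+\eta\sqrt{kv_k}+k\eta^2\Bigr).$$
The sum over $k\le k_*$ is at most
$$C\bigl\{\sqrt{p/n}+(p/n)\eta^{-3/4}+\eta^{3/2}+\eta^2\ln^2(1/\eta)\bigr\}\le C(\rho+\eta^{3/2}),$$
where we used $\sqrt{p/n}\le\eta$. The process at $H=0$ contributes at most $C\sqrt{p/n}$, by (F2) with $v=1$. Thus
$$\mathbb E\sup_{S,B}|\hat L(S,B)-\mathbb E\hat L(S,B)|\le C(\rho+\eta^{3/2}).\tag{6.5}$$

The expected excess risk of the selected rule is at most (6.3), plus twice (6.4) and (6.5), plus $1/n$. This is at most $C\psi$. ∎

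### 6.3 Proof of Theorem 1: lower bound

Let $d\le p/4$. The bound for $\mathcal P$ with larger $d$ then follows because $\mathcal P$ increases with $d$.

Let $U_0=(u_1,\dots,u_d)$ have as columns the normalized indicators of disjoint blocks of $\{2,\dots,p\}$, each of size $\lfloor(p-1)/d\rfloor$. Then $U_0^\top e_1=0$ and $\|U_0\|_{2\to\infty}\le\sqrt{2d/p}$. All models below have the form
$$X=\mathbf 1\{Y=2\}\,e_1+(I+pUU^\top)^{1/2}\epsilon,\qquad U^\top e_1=0 .$$
For convenience we allow $\mathrm{Cov}(\epsilon)=\kappa I$, with $\kappa$ bounded above and below in terms of $b$. Absorbing $\kappa$ into $\Sigma$ gives $\zeta=\kappa^{-1/2}e_1$ and the normalization of Assumption 1.

#### The term $\sqrt{p/n}$

Take $U=U_0$ and apply the known map $(I+pU_0U_0^\top)^{-1/2}$, which fixes $e_1$. Put $x(y)=p\ln(\|y\|/\sqrt p)$. The image of Lebesgue measure under $x$ is proportional to $e^x\,dx$.

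Let $m=\lfloor p/(3b)\rfloor$, and define the shells $I_k=\{kb\le x<(k+1)b\}$ for $0\le k\le2m$. Let $f^0$ be the density proportional to $1$ on $\{x<0\}$, to $e^{-kb}$ on $I_k$, and to $0$ elsewhere. All shells have the same mass, which is of order $1/p$.

Put $\gamma=c_0\min\{1,\sqrt{p/n}\}$, with $c_0$ small. For $\theta\in\{\pm1\}^m$, obtain $f^\theta$ by multiplying $f^0$ by $1+\theta_k\gamma$ on $I_{2k-1}$ and by $1-\theta_k\gamma$ on $I_{2k}$. This is a density, and it is radially non-increasing when $(1+\gamma)/(1-\gamma)\le e^b$. Under $f^\theta$ we have $R\le e\sqrt p$ and $\mathbb E(\sqrt p/R)\le2$. The model with noise density $f^\theta$ therefore lies in $\mathcal P_0$.

Let $A_k=\{y\in I_{2k}:y-e_1\in I_{2k-1}\}$. These sets are disjoint, and $\int_{A_k}f^0\ge c/p$ by Lemma 1(d). On $A_k$,
$$\pi_2f^\theta(y-e_1)-\pi_1f^\theta(y)=2\theta_k\gamma\,\pi_1f^0(y).$$
Suppose that $\theta$ and $\theta'$ differ only in coordinate $k$. For any rule, the contributions of $A_k$ to (2.1) under $\theta$ and $\theta'$ add up to at least $c\gamma/p$. The Kullback–Leibler divergence between the two training samples is at most $Cn\gamma^2/p\le Cc_0^2$. Assouad's argument gives $\mathfrak M(\mathcal P_0)\ge cm\gamma/p\ge c\gamma$.

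#### The term $(pd/n)^{3/4}$

In this part, put $\eta=c_0\min\{1,\sqrt{pd/n}\}$ and $\gamma=\sqrt\eta$, with $c_0$ small enough that $\gamma\le b/2$.

**The generator.** Define $g$ on $[0,4b)$ as follows:

- it equals $0$ on $[0,b]$;
- it rises linearly from $0$ to $b-\gamma$ on $[b,2b)$;
- it rises linearly from $b+\gamma$ to $2b$ on $[2b,4b)$.

Extend it by $g(q+4b)=g(q)+2b$, and take $h\propto e^{-g}$. The function $g$ is non-decreasing. It is the sum of a 1-Lipschitz function and jumps of size $2\gamma$ at the points $q_k=(4k+2)b$. Since $|g(q)-q/2|\le b/2$, the noise density is within a factor $e^b$ of the standard normal density. The sub-Gaussian and moment conditions follow.

**The covariance matrices.** Let $U_\perp$ be an orthonormal basis of $\{e_1,u_1,\dots,u_d\}^\perp$. By comparing volumes, the unit Frobenius ball of $(p-d-1)\times d$ matrices contains a $\frac12$-separated set $\mathcal V$ of size at least $2^{pd/2}$. With $\alpha=\eta/\sqrt p$, put
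$$U_V=(U_0+\alpha U_\perp V)(I+\alpha^2V^\top V)^{-1/2},\qquad P_V=U_VU_V^\top,\qquad\Sigma_V=I+pP_V .$$
Then $\|U_V\|_{2\to\infty}\le\sqrt{2d/p}+\alpha$, so these models lie in $\mathcal P_0$. In Frobenius norm,
$$P_V=U_0U_0^\top+\alpha(U_\perp VU_0^\top+U_0V^\top U_\perp^\top)+O(\alpha^2).$$
Hence $\|P_V-P_{V'}\|_F\asymp\alpha$ for distinct $V,V'\in\mathcal V$.

Fix such a pair, and let $H=\Sigma_V^{1/2}\Sigma_{V'}^{-1}\Sigma_V^{1/2}-I$. Then $He_1=0$, $\det(I+H)=1$, and
$$\mathrm{tr}H=\frac{p^2}{2(1+p)}\|P_V-P_{V'}\|_F^2\asymp\eta^2 .$$
Also $\mathrm{tr}H=\sum_i\{t_i-\ln(1+t_i)\}$, where the $t_i$ are the eigenvalues of $H$. All $t_i$ are therefore small, so $\|H\|_F\asymp\eta$ and $H\in\mathbb H$.

Use the coordinates $y=\Sigma_V^{-1/2}x$. The form $Q_1$ equals $\|y\|^2$ under $V$ and $\|y\|^2+\xi$ under $V'$, where $\xi=y^\top Hy$. For standard normal $y$, we have $\mathbb E\xi^2=(\mathrm{tr}H)^2+2\|H\|_F^2\asymp\eta^2$.

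**Divergence.** By translation, both classes give the same divergence. For class 1, the log-likelihood ratio is $\Delta=g(\|y\|^2+\xi)-g(\|y\|^2)$. Let $N$ count the jumps of $g$ between the two arguments. Since $N\le\mathbf 1\{N\ge1\}+|\xi|/(4b)$, we have $\Delta^2\le8\xi^2+8\gamma^2N$.

Take $y=R\omega$ standard normal, and condition on $\omega$. Put $a=\omega^\top H\omega$. The number of jumps in $[0,q]$ is $(q+2b)/(4b)$ minus a function with values in $[0,1]$. By Lemma 1(a),
$$\mathbb E(N\mid\omega)\le\frac{p|a|}{4b}+\mathrm{TV}\bigl(R,R\sqrt{1+a}\bigr)\le Cp|a| .$$
Lemma 1(b) then gives $\mathbb EN\le C\eta$. Comparing densities, $\mathbb E_V\Delta^2\le C(\eta^2+\gamma^2\eta)\le C\eta^2$. By symmetry the same holds under $V'$. Thus, for one observation,
$$\mathrm{KL}=\mathbb E_V(\Delta+e^{-\Delta}-1)\le\tfrac12(\mathbb E_V\Delta^2+\mathbb E_{V'}\Delta^2)\le C\eta^2.\tag{6.6}$$

**Separation.** Let $A$ be the set of $y$ such that:

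- $2y_1-1\in[5b/4,7b/4]$;
- $|\xi|\le b/4$;
- some $q_k$ lies strictly between $\|y\|^2$ and $\|y\|^2+\xi$.

In both models $Q_2=Q_1-(2y_1-1)$. On $A$, both values of $Q_2$ therefore lie in $[q_k-2b,q_k-b]$, where $g=2kb$. So $\ln\{\pi_2f_2/(\pi_1f_1)\}=g(Q_1)-2kb-b$ is at least $\gamma$ in one model and at most $-\gamma$ in the other. Both class-1 densities are at least a constant times the normal density of $y$ on $A$. By (2.1), every rule satisfies
$$\mathcal E_V(\Upsilon)+\mathcal E_{V'}(\Upsilon)\ge c\gamma\,\mathbb P(y\in A),\qquad y\sim N(0,I).$$

To bound this probability, write $y=(t,\sqrt W\omega')$. Here $t\sim N(0,1)$, $W\sim\chi^2_{p-1}$ and the direction $\omega'$ are independent. Then $\xi=Wa$, where $a$ depends only on $\omega'$. Gaussian quadratic forms satisfy $\mathbb E\xi^4\le81(\mathbb E\xi^2)^2$. The Paley–Zygmund and Markov inequalities, together with the concentration of $W/p$, give
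$$\mathbb P(c\eta\le p|a|\le C\eta)\ge c .$$

Fix such an $a$, and fix $t$ with $2t-1\in[5b/4,7b/4]$. There are at least $c\sqrt p$ indices $k$ with $|q_k-p|\le\sqrt p$. For each of them, $y\in A$ whenever $W$ lies strictly between $q_k-t^2$ and $(q_k-t^2)/(1+a)$. These intervals are disjoint and have length at least $c\eta$, and the density of $W$ on them is at least $c/\sqrt p$. Hence $\mathbb P(y\in A)\ge c\eta$, and
$$\mathcal E_V(\Upsilon)+\mathcal E_{V'}(\Upsilon)\ge c\eta^{3/2}.\tag{6.7}$$

By (6.7), a rule has excess risk below half this bound for at most one $V\in\mathcal V$. By (6.6), the divergences between training samples are at most $Cc_0^2pd$, while $\ln|\mathcal V|\ge cpd$. For small $c_0$, Fano's inequality gives $\mathfrak M(\mathcal P_0)\ge c\eta^{3/2}$. The larger of the two lower bounds is at least $c\psi$. ∎

### 6.4 Proof of Theorem 2

**Upper bound.** All estimates below are uniform over $\mathcal P_0$. Write $\Sigma^{1/2}=\sigma I+UDU^\top$, where $\|D\|\le C\sqrt p$. Assumption 3 gives $\|\mu_2-\mu_1-\sigma\zeta\|_\infty\le Cp^{-1/2}$ and $\max_j\Sigma_{jj}\le C$. By sub-Gaussian tails and a union bound, $\hat v$ has the support of $\zeta$ with probability tending to one, and $\|\hat v-\sigma\zeta\|_1=o_P(1)$.

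Bounded fourth moments give
$$\mathbb E\{x^\top(\hat\Sigma-\Sigma)z\}^2\le Cn^{-1}(x^\top\Sigma x)(z^\top\Sigma z)\quad\text{for all }x,z.$$
Hence $\|\hat\Sigma-\Sigma\|_F=O_P(p/\sqrt n)$. By the Weyl and Davis–Kahan inequalities, the $d$ leading sample eigenvalues exceed $cp$ with probability tending to one, and $\|\Pi U\|=o_P(1)$.

Fix $j$ in the support of $\zeta$, and put $z=(I-UU^\top)e_j$. The moment bound gives $\|\hat\Sigma z\|=O_P(1+\sqrt{p/n})$. The eigenvalue equation for $\hat U$ then gives $\|\hat U^\top z\|=o_P(p^{-1/2})$. It follows that $\|\hat U^\top e_j\|=o_P(1)$ and
$$\|U^\top\Pi e_j\|\le\|\Pi U\|\,\|U^\top e_j\|+\|\hat U^\top z\|=o_P(p^{-1/2}).$$
Thus $\|\Sigma^{1/2}\Pi e_j-\sigma e_j\|=o_P(1)$, and so $\|\Sigma^{1/2}\Pi\hat v-\sigma^2\zeta\|=o_P(1)$.

The test point and $\bar X$ are independent of $(\Pi,\hat v)$. Therefore
$$\hat v^\top\Pi(\mathbf Z-\bar X)=\sigma^2(\zeta^\top\epsilon\pm\delta^2/2)+o_P(1),$$
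with the plus sign for class 2. Moreover $\|\Pi\mathbf Z-\sigma\epsilon\|=o_P(\sqrt p)$, so $\hat b\|\Pi\mathbf Z\|^2/p=\sigma^2b\tau+o_P(1)$.

Given $\tau$, the density of $\zeta^\top\epsilon$ is at most $1/(\delta\sqrt\tau)$, which has bounded mean. With probability tending to one, Algorithm 2 therefore predicts class 2 exactly when
$$\zeta^\top\epsilon\pm\delta^2/2>b\tau.\tag{6.8}$$
Conditioning on $\tau$ and using (F4), the error probability of (6.8) is $\mathbb EL_F(\delta/\sqrt\tau)+o(1)$.

**Lower bound.** Take $\mu_1=0$, $\mu_2=\delta e_1$, and $u_1,\dots,u_d$ as in Section 6.3. Let $E=\{e_1,u_1,\dots,u_d\}^\perp$, and draw $v$ uniformly from the unit sphere of $E$. With $\nu=(p/n)^{1/4}\to\infty$, put
$$u_v=\sqrt{1-\nu^2/p}\;u_1+\frac{\nu}{\sqrt p}\,v,\qquad\Sigma_v=I+p\,u_vu_v^\top+p\sum_{k\ge2}u_ku_k^\top .$$
Since $\nu\|v\|_\infty=o_P(1)$, this model lies in $\mathcal P_0(h,\delta)$ with probability tending to one. It suffices to bound the error averaged over $v$.

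*The training data reveal little of $v$.* Let $F$ be the span of the projections of the training points onto $E$, and let $v_F$ be the projection of $v$ onto $F$. Rescaling the individual noise vectors does not change $F$, so to bound $\|v_F\|$ we may take them Gaussian. The matrix $G$ of projected points then has independent $N(0,I_E+\nu^2vv^\top)$ rows.

We have $GG^\top\succeq G(I-vv^\top)G^\top$. The right side is a standard $n\times n$ Wishart matrix with $p-d-2$ degrees of freedom, whose smallest eigenvalue exceeds $p/2$ with probability tending to one. Hence
$$\|v_F\|^2\le\frac{\|Gv\|^2}{\lambda_{\min}(GG^\top)}=O_P\bigl(n\nu^2/p\bigr)=o_P(1).$$

*Reduction by invariance.* Reveal to the classifier both $v_F$ and the value of $\tau$ for the test point. Condition on these and on the training data, assuming that $\|v-v_F\|\ge1/2$.

The training likelihood depends on $v$ only through $v_F$. So $v-v_F$ is conditionally uniform on a sphere of $E\cap F^\perp$, and in each class the law of $\mathbf Z$ is invariant under rotations of that space. Let $\mathbf Z_K$ be the projection of $\mathbf Z$ onto $K=F+\mathrm{span}(u_1,\dots,u_d)$. Then
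$$\bigl(\mathbf Z_1,\ \mathbf Z_K,\ \|\mathbf Z\|^2-\mathbf Z_1^2\bigr)$$
is sufficient for $Y$. Its law is the same for every $v$ with the given projection $v_F$, so we fix one such $v$.

Put $\Xi=u_v^\top\mathbf Z$. Then
$$\|\mathbf Z\|^2-\mathbf Z_1^2=p\tau-\epsilon_1^2+\frac p{1+p}\Bigl\{\Xi^2+\sum_{k\ge2}(u_k^\top\mathbf Z)^2\Bigr\}.$$
The sufficient statistic is therefore equivalent to
$$\bigl(\delta\mathbf 1\{Y=2\}+\epsilon_1,\ \ \mathbf Z_K,\ \ \Xi^2-(1+1/p)\epsilon_1^2\bigr).\tag{6.9}$$

*The last coordinate is uninformative.* The statistic (6.9) involves $\epsilon$ only through its projection onto $K+\mathrm{span}(e_1,v)$, a space of dimension $o(p)$. By (F4), we may replace this projection by an $N(0,\tau I)$ vector, at a total variation cost of $o(1)$. Then $\epsilon_1$ is independent of $(\mathbf Z_K,\Xi)$, and $\Xi\sim N(0,\tau(1+p))$.

Given $\mathbf Z_K$, write $\Xi\sim N(a,s^2)$. Because $\Sigma_v\succeq I$,
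$$s^2\ge\tau\,\mathrm{dist}(u_v,K)^2\ge\tau\nu^2/(4p).$$
Also $a\sim N(0,\tau(1+p)-s^2)$, so $a^2+s^2\ge\tau p\min\{1,N_1^2\}$ for a standard normal $N_1$. Consequently $\varrho=(4a^2s^2+s^4)^{1/2}$ satisfies $\varrho/\tau\to\infty$ in probability.

Given $\mathbf Z_K$, the variable $(\Xi^2-a^2)/\varrho$ has the law of $N_2\cos\vartheta+N_2^2\sin\vartheta$ for some angle $\vartheta$ and a standard normal $N_2$. By Scheffé's lemma, the densities of these laws depend continuously on $\vartheta$ in $L_1$. They form a compact set, on which translation is uniformly continuous.

Since $\epsilon_1^2/\varrho\to0$ in probability, deleting $(1+1/p)\epsilon_1^2$ from (6.9) changes its joint law with $Y$ by $o(1)$, uniformly in $\tau$. After the deletion, the last two coordinates are independent of the first coordinate and $Y$. The conditional error is thus at least $L_F(\delta/\sqrt\tau)-o(1)$. Averaging over $\tau$ completes the proof. ∎

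### 6.5 Proofs of Corollaries 1 and 2

**Corollary 1.** By Lemma 1(a) and (F4),
$$L(\Upsilon^*)\ge\pi_2\int\min\{f_1,f_2\}=2\pi_2\,\mathbb P(\epsilon_1>\delta/2)=2\pi_2\,\mathbb E\,\Phi\Bigl(-\frac{\delta}{2\sqrt\tau}\Bigr)+o(1).$$
The inequality is an equality when $\epsilon$ is uniform on the ball of radius $\sqrt{p+2}$. This law satisfies Assumption 1, and under it $\tau\to1$ in probability.

Put $D(x)=L_F(x)-2\pi_2\Phi(-x/2)$. By Theorem 2, Algorithm 2 has expected excess risk at most $\sup_xD(x)+o(1)$, uniformly on $\mathcal P_0$. For the ball, the minimax excess risk is $D(\delta)+o(1)$. Finally,
$$D'(x)=\pi_2\,\phi(x/2)\bigl\{1-e^{b/2-b^2/(2x^2)}\bigr\}.$$
So $D$ increases from $D(0+)=0$ to its maximum at $x=\sqrt b$, which lies in $[1/M,M]$ for large $M$. The value $D(\sqrt b)$ is the stated limit. ∎

**Corollary 2.** Work in whitened coordinates with $\mu_1=0$. Put $r_1=\|y\|$, $r_2=\|y-\zeta\|$ and $s_0=e^{b/p}$. Let $\Upsilon_0$ predict class 2 when $r_1>s_0r_2$. At a test point,
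$$p\ln(r_1/r_2)=(\zeta^\top\epsilon\pm\delta^2/2)/\tau+o_P(1),$$
so $\Upsilon_0$ agrees with (6.8) with probability tending to one. By Theorem 2, the minimax excess risk is $\mathcal E(\Upsilon_0)+o(1)$.

Let $f$ be the density of $\epsilon$, let $f^{(s)}(y)=s^{-p}f(y/s)$, and let $\theta$ be the distance in (3.1). Where $\Upsilon_0=2$, monotonicity gives
$$\pi_2f(y-\zeta)\ge\pi_2f(y/s_0)=\pi_1f^{(s_0)}(y).$$
This region contributes at most $\pi_1\int(f-f^{(s_0)})_+=\pi_1\theta$ to (2.1). In the same way, the other region contributes at most $\pi_2\theta$. So $\mathcal E(\Upsilon_0)\le\theta$, which proves sufficiency.

Conversely, suppose that $\theta\ge\theta_0>0$ along a subsequence. Put $u=\theta_0/6$ and $s=e^{(b+u)/p}$. On the set $A=\{s_0r_2<r_1<sr_2\}$ we have $\Upsilon_0=2$ and $\pi_2f(y-\zeta)\le\pi_1e^uf^{(s)}(y)$. Hence
$$\mathcal E(\Upsilon_0)\ge\pi_1\int_A\bigl(f-e^uf^{(s)}\bigr)_+ .$$
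By Lemma 1(a), the same integral over all of $\mathbb R^p$ is at least $\theta-u-(e^u-1)\ge\theta_0/2$.

The integrand is radial and bounded by $f$. By Assumption 1 and Markov's inequality, at least $\theta_0/4$ of its integral comes from $r_1/\sqrt p\in[1/K,K]$, for some $K=K(\theta_0,M)$. By Lemma 1(d), the set $A$ occupies a fraction of each such sphere that is bounded away from zero. Thus $\mathcal E(\Upsilon_0)$ does not tend to zero. ∎
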